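# Monotone Matrix Estimation without Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shah and Song (2018) study the recovery of an $m\times n$ matrix whose rows are increasing, bi-Lipschitz functions of a hidden column feature. Each entry is seen with probability $p$, under supersmooth noise of order $\beta$ and unknown law. Their main theorem states that a polynomial time algorithm achieves mean squared error $O((\log np)^{-2/\beta})$. We prove this theorem in about a page, using only second moments and orthogonal projection. The algorithm groups the columns by their rounded averages and then averages each row within the groups. The proof needs only finite noise variance and gives the stronger bound $O((mp)^{-1}+(np)^{-2/3})$, which is minimax optimal.

**Keywords:** Matrix estimation, Latent variable model, Deconvolution, Regressogram, Minimax rate

## 1. Introduction

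Matrix estimation asks for the entries of a matrix when only a few of them are seen, and those with noise. In the model of Shah and Song (2018), each column carries a hidden number in $[0,1]$, and each row applies its own increasing function to these numbers.

Shah and Song treat a row as an unordered noisy sample from a distribution. They estimate the characteristic function of the noise from pairs of similar columns, deconvolve each row in the manner of Fan (1991) and Delaigle et al. (2008), and evaluate the resulting quantile function at an estimated column rank. Their analysis requires uniform control of each of these objects.

In this paper, we keep each observation attached to its column. All rows increase in the same direction and at comparable speeds, so two columns with close averages are close in every row. Averaging a row over such columns removes the noise, whatever its law.

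Grouping by averages is an established idea, and our estimator is a variant of those of Chan and Airoldi (2014) and Bonhomme et al. (2022). The polynomial rate is also known up to logarithmic factors, for a larger class of matrices, from Flammarion et al. (2019) and Pilliat et al. (2023). Appendix A gives a detailed comparison.

### 1.1. Our Contributions

Our contribution is a short proof of the main theorem of Shah and Song, given in full in Section 5. It uses no Fourier analysis, concentration inequality or covering argument, and it never estimates a rank or a permutation. Its key step is a deterministic inequality (Lemma 6): on any group of columns, the variance of a row is at most a constant times the variance of the column means.

The theorem asserts that an efficient algorithm exists, and we prove it with a different algorithm from theirs. Our bound has no logarithmic factor, which is what allows it to cover the theorem's whole range of $m,n,p$.

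Table 1: Mean squared error of polynomial time estimators, up to model constants.

| Source | Noise and sampling | Upper bound |
|---|---|---|
| Shah and Song (2018) | symmetric, sub-Gaussian, supersmooth; $(\log np)^{2/\beta}\ll mp\ll n$ | $(\log np)^{-2/\beta}$ |
| Flammarion et al. (2019) | sub-Gaussian; $p=1$ | $\frac{\log mn}{m}+\left(\frac{\log n}{n}\right)^{2/3}$ |
| Pilliat et al. (2023) | sub-Gaussian; Poisson sampling | $\mathrm{polylog}(mn)\left(\frac1{mp}+\frac1{(np)^{2/3}}\right)$ |
| Theorem 7 | finite variance; all $m,n,p$ | $\frac1{mp}+\frac1{(np)^{2/3}}$ |

### 1.2. Organization

Section 2 fixes the model and Section 3 states the results. Section 4 describes the algorithm, Section 5 proves the main theorem, and Section 6 compares our bound with the original one. The appendices contain related work and two complements, neither of which is used in the main proof.

## 2. Setup

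### 2.1. Problem Statement

Rows $i\in[m]$ and columns $j\in[n]$ have hidden features $\theta^{(i)}_{row},\theta^{(j)}_{col}\in[0,1]$. For an unknown measurable function $g:[0,1]^2\to\mathbb R$, the target matrix is

$$A(i,j)=g\big(\theta^{(i)}_{row},\theta^{(j)}_{col}\big).$$

Let $N$ be a noise matrix and let $M$ have independent Bernoulli$(p)$ entries, with $0<p\le1$. The value $Z(i,j)=A(i,j)+N(i,j)$ is revealed exactly when $M(i,j)=1$. The features, $N$ and $M$ are independent.

Shah and Song draw the features independently and uniformly from $[0,1]$. We need this only in Corollary 3 and Theorem 4. The main bound holds for every fixed choice of features.

### 2.2. Performance Metric

An estimator $\varphi:Z\mapsto\hat A$ is judged by

$$MSE(\varphi)=\mathbb E\left[\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n\big(\hat A(i,j)-A(i,j)\big)^2\right].$$

### 2.3. Operating Model Assumptions

#### 2.3.1. Assumptions on the latent function

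There are constants $D_1<D_2$ and $0<l\le L$ such that $D_1\le g\le D_2$ and

$$l\le\frac{g(x,y')-g(x,y)}{y'-y}\le L\qquad\text{for all }x\text{ and all }y\ne y'.\tag{1}$$

We write $D=D_2-D_1$ and $\kappa=L/l$. Like the algorithm of Shah and Song, ours is given $p$, $D_1$ and $D_2$. It needs no other parameter.

#### 2.3.2. Assumptions on the noise

We assume that the $N(i,j)$ are independent, with mean zero and variance at most $\sigma^2$.

Shah and Song assume more. In their *unknown noise scenario*, the $N(i,j)$ share an unknown symmetric law that is sub-Gaussian with parameter $\sigma$, and hence has variance at most $\sigma^2$. This law is also supersmooth of order $\beta>0$: its characteristic function is within constant factors of $e^{-\gamma|t|^\beta}$ for some $\gamma>0$.

## 3. Main Results

### 3.1. Algorithmic Upper Bounds on MSE

The following is the main result of Shah and Song (2018), their Theorem 3.

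**Theorem 1 (Unknown noise)** *In the unknown noise scenario, some polynomial time algorithm $\hat\varphi$ satisfies $MSE(\hat\varphi)\to0$ whenever $mp,np\to\infty$. If in addition $mp=\Omega\big((\log np)^{2/\beta}\big)$, then*

$$MSE(\hat\varphi)=O\big((\log np)^{-2/\beta}\big).$$

Shah and Song claim this rate under the narrower condition $(\log np)^{2/\beta}\ll mp\ll n$; see their Section 3.1. Since $(np)^{-2/3}=O((\log np)^{-2/\beta})$, Theorem 1 follows at once from the next result, whose full version is Theorem 7.

**Theorem 2 (Informal; finite variance)** *Under the assumptions of Section 2.3, an algorithm $\hat\varphi$ that uses $O(mn)$ arithmetic and rounding operations achieves*

$$MSE(\hat\varphi)=O\left(\frac1{mp}+\frac1{(np)^{2/3}}\right).$$

The same estimate also recovers the row distributions that Shah and Song obtain by deconvolution. Let $F^{(i)}$ be the distribution function of $g(\theta^{(i)}_{row},U)$, with $U$ uniform on $[0,1]$. Let $\hat F^{(i)}$ be the empirical distribution function of row $i$ of $\hat A$.

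**Corollary 3** *If the features are independent and uniform, then for every $i\in[m]$,*

$$\mathbb E\,\big\|\hat F^{(i)}-F^{(i)}\big\|_\infty^2=O\big((mp)^{-2/3}+(np)^{-4/9}\big).$$

### 3.2. Information-theoretic Lower Bounds on MSE

**Theorem 4 (Gaussian noise)** *Let the features be independent and uniform, and let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Suppose that $l<L\le D$ and $mp,np\ge1$. For every estimator $\varphi$, some $g$ satisfying Section 2.3.1 has*

$$MSE(\varphi)\ge c\left(\frac1{mp}+\frac1{(np)^{2/3}}\right),$$

*where $c>0$ depends only on $l,L,\sigma$.*

Thus Theorem 2 is sharp, and the condition on $mp$ in Theorem 1 cannot be dropped.

## 4. Algorithm

### 4.1. Some Notations

Subtract $(D_1+D_2)/2$ from the observed entries, and add it back to the output. We may then assume that $|g|\le b$, where $b=D/2$. Define

$$Y(i,j)=\begin{cases}Z(i,j)/p,&\text{if }M(i,j)=1,\\0,&\text{if }M(i,j)=0.\end{cases}$$

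We write $A_i,Y_i,\hat A_i\in\mathbb R^n$ for the $i$-th rows, and $\|\cdot\|$ for the Euclidean norm. Cut $[-b,b]$ into $K=\lceil(np)^{1/3}\rceil$ equal intervals, and let $\Gamma$ be the set of their midpoints.

### 4.2. Details

If $m=1$ or $np<1$, output $\hat A=0$. Otherwise, run the following steps for each row $i$.

**Algorithm 1: Estimating row $i$**

1. Average the other rows: $S=\frac1{m-1}\sum_{k\ne i}Y_k$. Let $R(j)$ be the point of $\Gamma$ nearest to $S(j)$, taking the smaller one in a tie.
2. Put columns $j$ and $j'$ in the same group when $R(j)=R(j')$.
3. Let $\hat A(i,j)$ be the average of $Y(i,j')$ over all columns $j'$ in the group of $j$.

Once the column totals of $Y$ are computed, each row costs $O(n)$ operations.

Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant on each group. Then $\hat A_i=PY_i$, and $P$ has rank at most $K$.

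## 5. Proof of Theorems 1 and 2

Condition on the features throughout, so that $A$ is deterministic. The entries of $Y$ are then independent, with

$$\mathbb E\,Y(i,j)=A(i,j),\qquad \operatorname{Var}Y(i,j)\le\mathbb E\,Y(i,j)^2\le v:=\frac{b^2+\sigma^2}{p}.\tag{2}$$

For the two lemmas, assume that $m\ge2$ and $np\ge1$. Fix a row $i$, and put $\mu=\mathbb ES=\frac1{m-1}\sum_{k\ne i}A_k$.

### 5.1. Step 1 Works

The rounded averages are close to the true column means.

**Lemma 5** $\displaystyle\ \frac1n\,\mathbb E\|R-\mu\|^2\le\frac{2v}{m-1}+\frac{2b^2}{K^2}.$

**Proof** We can obtain $R(j)$ by first clipping $S(j)$ to $[-b,b]$ and then rounding. Clipping does not increase the distance to $\mu(j)\in[-b,b]$, and rounding moves the clipped value by at most $b/K$. Hence

$$|R(j)-\mu(j)|\le|S(j)-\mu(j)|+b/K.$$

Now use $(x+y)^2\le2x^2+2y^2$ and $\operatorname{Var}S(j)\le v/(m-1)$, which follows from (2). ■

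### 5.2. Step 2 Works

Averaging over the groups changes the true row very little.

**Lemma 6** *For every realization of the data, $\|A_i-PA_i\|\le\kappa\,\|R-\mu\|$.*

**Proof** By (1), every row increases with slope at least $l$ in the column feature. So does $\mu$, being an average of rows. Therefore, for all $j,j'$,

$$|A(i,j)-A(i,j')|\le L\,\big|\theta^{(j)}_{col}-\theta^{(j')}_{col}\big|\le\kappa\,|\mu(j)-\mu(j')|.\tag{3}$$

For any $u\in\mathbb R^n$, the pairwise formula for the variance gives

$$\|u-Pu\|^2=\sum_{\text{groups }G}\ \frac1{2|G|}\sum_{j,j'\in G}\big(u(j)-u(j')\big)^2.$$

With (3), this yields $\|A_i-PA_i\|\le\kappa\|\mu-P\mu\|$. Finally, $\|\mu-P\mu\|\le\|\mu-R\|$, because $R$ is constant on each group and $P\mu$ is the closest such vector to $\mu$. ■

### 5.3. Step 3 Works

**Theorem 7 (The Full Version of Theorem 2)** *For all $m,n\ge1$, all $p\in(0,1]$, every choice of features and every row $i$,*

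$$\frac1n\,\mathbb E\|\hat A_i-A_i\|^2\le\frac{L^2}{l^2}\,\big(D^2+4\sigma^2\big)\left(\frac1{mp}+\frac1{(np)^{2/3}}\right).\tag{4}$$

*In particular, $MSE(\hat\varphi)$ obeys the same bound.*

**Proof** If $m=1$ or $np<1$, the left side is at most $b^2$ and the right side is at least $D^2$. So assume that $m\ge2$ and $np\ge1$.

The vector $W=Y_i-A_i$ has independent centered coordinates. It is independent of $P$, which was built from the other rows. Hence

$$\mathbb E\|PW\|^2=\mathbb E\,[W^{\top}PW]=\sum_{j=1}^n\mathbb E[P_{jj}]\,\operatorname{Var}Y(i,j)\le v\,\mathbb E[\operatorname{tr}P]\le vK.$$

The two terms of $\hat A_i-A_i=(PA_i-A_i)+PW$ are orthogonal, so Lemmas 5 and 6 give

$$\frac1n\,\mathbb E\|\hat A_i-A_i\|^2\le\frac{2\kappa^2v}{m-1}+\frac{2\kappa^2b^2}{K^2}+\frac{vK}{n}.$$

Since $m-1\ge m/2$ and $(np)^{1/3}\le K\le2(np)^{1/3}$, the right side is at most

$$\frac{4\kappa^2(b^2+\sigma^2)}{mp}+\frac{2\kappa^2b^2+2(b^2+\sigma^2)}{(np)^{2/3}}.$$

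This gives (4), because $\kappa\ge1$ and $4b^2=D^2$. Averaging over the rows and the features bounds $MSE(\hat\varphi)$. ■

This completes the proof of Theorems 1 and 2.

## 6. Discussion

We close with three remarks on the relation to Shah and Song (2018).

First, nothing is lost against their explicit bound. Their Theorem 9 bounds the error by a sum of nonnegative terms, two of which are $(4Lt_q^*)^2$ and $4L^2T_0^{*2}$. Their definitions give

$$t_q^*\ge\frac{\sqrt2\,D+\sqrt8\,\sigma}{l\sqrt{mp}},\qquad T_0^*\ge C_3\big(\log(np/2)\big)^{-1/\beta},$$

with a constant $C_3>0$. The term $(4Lt_q^*)^2$ always exceeds the first term of (4). The term $4L^2T_0^{*2}$ exceeds the second once $np$ is larger than a model constant. From that point on, Algorithm 1 satisfies their inequality for every $m$, constants included.

Second, we make no claim about the risk or the tail behavior of their kernel estimator. Its analysis appears to need repair. The last step in the proof of their Lemma 42 bounds a relative error in the noise characteristic function $\phi_N$ by twice the absolute error. This omits a factor $1/\phi_N$, which can be of order $(np)^{1/4}$ at the frequencies used.

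Third, their Theorem 5 asserts a lower bound of order $(1-p)(\log(n-1)p)^{-3/\beta}$, which cannot hold as stated. For $p=1/2$ and $m=\lceil\sqrt n\rceil$, the bound (4) is $O(n^{-1/2})$ uniformly over the model. Their argument reveals the column features to the estimator and then applies a deconvolution lower bound of Fan (1991). Once the features are revealed, however, each row is an ordinary regression problem, to which that lower bound does not apply. Theorem 4 gives the correct order for Gaussian noise.

## Appendix A. Related Works

The closest method is the two-step grouped fixed-effects estimator of Bonhomme et al. (2022). It clusters the units of a panel by their averages and then fits group-specific effects for each period. Their injectivity assumption plays the role of (3), and they note that monotonicity provides it. Their Lemma 1 is an asymptotic counterpart of our Lemma 5, and the division of the error into moment noise, discretization and within-group noise is also theirs. They prove asymptotic expansions for likelihood models under regularity conditions. Here a fixed grid replaces $k$-means, and holding out one row turns the within-group noise into a trace computation.

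Chan and Airoldi (2014) estimate a graphon with a bi-Lipschitz degree function by sorting degrees and smoothing. Chatterjee and Mukherjee (2016) follow sorting with a shape-constrained fit. Both must control the error of an estimated permutation, a step that rounding the averages avoids.

In statistical seriation, the rows are monotone up to a common permutation, with no slope condition. For full observations, Flammarion et al. (2019) find the minimax rate up to logarithms and analyze an efficient ranking procedure followed by isotonic regression. Their quantity $R(A)$ is at most $\kappa^2$ under (1), so their Theorem 4.1 and Remark 4.2 give the entry in Table 1. Pilliat et al. (2023, Corollary 2.4) reach the optimal rate up to logarithms in polynomial time with partial observations, by an iterative spectral method. These results treat a harder class of matrices and need much heavier tools. Because of their factors of $\log(mn)$, they do not give Theorem 1 when $mp$ is close to $(\log np)^{2/\beta}$.

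The remaining ingredients are standard. Filling missing entries with zeros and rescaling is common in matrix completion; see Chatterjee (2015). Step 3 is a regressogram, analyzed by the usual bias–variance decomposition (Györfi et al., 2002). Building the blocks from separate data is a familiar device, used recently by Janssen et al. (2026), and Shah and Song themselves hold out row $i$ when estimating the noise.

## Appendix B. Lower Bounds: Proof of Theorem 4

We use the standard method of hiding independent signs, due to Assouad; see Tsybakov (2009). Lower bounds of the same form for the larger isotonic class appear in Flammarion et al. (2019) and Pilliat et al. (2023).

**Lemma 8** *Let $X=\omega w+\xi$, where $w$ is a known vector, $\omega$ is a uniform sign, and $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of $\omega$. Put $s=\|w\|^2/\sigma^2$. Every real-valued estimator $\hat\omega(X)$ has $\mathbb E(\hat\omega-\omega)^2\ge1-s$.*

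**Proof** The best estimator is the posterior mean $\omega^*=\tanh(\langle w,X\rangle/\sigma^2)$. Its risk is $1-\mathbb E[\omega\omega^*]=1-\mathbb E\tanh(s+\sqrt s\,\zeta)$, with $\zeta$ standard normal. Since $\tanh$ is odd and $1$-Lipschitz, the last expectation is at most $s$. ■

**Proof** [Proof of Theorem 4] It suffices to prove each term separately. Fix an entry $(i,j)$. Giving the estimator extra information can only lower its optimal risk.

*The term $1/(mp)$.* Take $g(x,y)=D_1+ly$ and $J=\lceil l\sqrt{mp}/\sigma\rceil$. Cut $[0,1]$ into $J$ equal intervals, and let $U$ be uniform on the union of their middle halves. With an independent uniform sign $\omega$, we can generate the uniform feature as $\theta^{(j)}_{col}=U+\omega/(4J)$.

Reveal $U$, the mask and all other features. Lemma 8 applies to the observed entries of column $j$, with every coordinate of $w$ equal to $l/(4J)$. Here $\mathbb Es=mp\,l^2/(16J^2\sigma^2)\le1/16$. The risk at $(i,j)$ is therefore at least $\frac{15}{16}\big(\frac{l}{4J}\big)^2\ge c/(mp)$.

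*The term $(np)^{-2/3}$.* Put

$$a=\frac{L-l}2,\qquad J=\big\lceil(1+2a/\sigma)(np)^{1/3}\big\rceil,\qquad\psi(y)=a\cdot\operatorname{dist}(y,J^{-1}\mathbb Z).$$

Cut $[0,1]^2$ into an $m\times J$ grid of equal cells, and give the cells independent uniform signs. Writing $\omega(x,y)$ for the sign of the cell containing $(x,y)$, let

$$g(x,y)=D_1+\frac{L+l}{2}\,y+\omega(x,y)\,\psi(y).$$

Each $g(x,\cdot)$ is continuous and piecewise linear, starts at $D_1$, and has slopes $l$ and $L$. So $g$ satisfies Section 2.3.1.

Reveal the features, the mask and all signs except that of the cell containing $(\theta^{(i)}_{row},\theta^{(j)}_{col})$. Given these two features, the expected number of observed entries in that cell is

$$p\Big(1+\frac{m-1}m\Big)\Big(1+\frac{n-1}J\Big)\le2\Big(1+\frac{np}J\Big).$$

Since $\psi\le a/(2J)$, the conditional mean of $s$ is at most $\frac{a^2}{2\sigma^2}\big(J^{-2}+npJ^{-3}\big)\le\frac14$. By Lemma 8, the risk at $(i,j)$, averaged over the signs, is at least

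$$\frac34\,\mathbb E\,\psi\big(\theta^{(j)}_{col}\big)^2=\frac{a^2}{16J^2}\ge c\,(np)^{-2/3}.$$

Average over $(i,j)$, and choose signs for which the MSE is at least its mean. ■

## Appendix C. Proof of Corollary 3

Condition on the row features. Write $F=F^{(i)}$, which is $(1/l)$-Lipschitz by (1). Let $F_n$ be the empirical distribution function of $A_i$, whose entries are independent samples from $F$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P(\|F_n-F\|_\infty>t)\le2e^{-2nt^2}$ for all $t>0$. Integrating gives $\mathbb E\|F_n-F\|_\infty^2\le1/n$.

Put $\eta=\|\hat A_i-A_i\|^2/n$. For any $\delta>0$, at most a fraction $\eta/\delta^2$ of the entries of $\hat A_i$ have error above $\delta$. Hence, for all $z$,

$$F_n(z-\delta)-\eta/\delta^2\le\hat F^{(i)}(z)\le F_n(z+\delta)+\eta/\delta^2,$$

and so $\|\hat F^{(i)}-F\|_\infty\le\|F_n-F\|_\infty+\delta/l+\eta/\delta^2$. Take $\delta=(l\eta)^{1/3}$, or let $\delta\to0$ if $\eta=0$. Squaring and applying Jensen's inequality gives

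$$\mathbb E\|\hat F^{(i)}-F\|_\infty^2\le\frac2n+8\left(\frac{\mathbb E\eta}{l^2}\right)^{2/3}.$$

Theorem 7 bounds $\mathbb E\eta$, and the corollary follows. ■
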